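\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage[noend,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{ppt}[thm]{Property}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\MR}{\mathrm{MR}}
\newcommand{\Move}{\mathrm{Move}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\sm}{\setminus}

\title{A Short Proof that Local Search Gives Robust Approximations\\ in the Interval Uncertainty Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When costs are only known to lie in intervals, a robust approximation is one solution that is competitive whatever the costs turn out to be. Klasing, Mömke and Naquin showed that a local search with three properties can be converted into a robust approximation algorithm. We give a short proof of their theorem, with a better guarantee. Our algorithm is a single loop that decreases a single weight function, and it solves no linear program. Given a $\lambda$-approximation algorithm and local moves with covering parameter $d$, it returns a $(12\lambda d,16\lambda d)$-robust approximation. For Weighted $k$-Set Cover, this improves the guarantee from $(O(k^2H_k^4),O(kH_k^3))$ to $(12kH_k,16kH_k)$.
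\end{abstract}

\section{Introduction}

Many decisions must be taken before their costs are known. Suppose that a town has to select depots that together serve all of its districts, knowing only that the running cost of depot $i$ will lie in an interval $[\ell_i,u_i]$. Each cost vector $w\in[\ell,u]$ is a \emph{scenario}. The town would like its selection $S$ to cost little more than the optimum $\opt_w$, whichever scenario occurs.

The largest value of $w(S)-\opt_w$ over all scenarios is the \emph{regret} of $S$, and $\MR$ denotes the least regret of any solution. Following Ganesh, Maggs and Panigrahi~\cite{GMP}, we call $S$ an \emph{$(\alpha,\beta)$-robust approximation} if
\[
w(S)\le \alpha\cdot\opt_w+\beta\cdot\MR\qquad\text{for all } w\in[\ell,u].
\]
The main theorem of Klasing, Mömke and Naquin~\cite{KMN} obtains such solutions from local search. Its terms are recalled in Sections~\ref{sec:def} and~\ref{sec:pre}.

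\begin{thm}[Theorem 13 of \cite{KMN}]\label{thm:kmn}
Consider a linear selection problem with a $\lambda$-approximation algorithm and an LP formulation of integrality gap at most $\delta$. Assume that some local search approximation algorithm $\Ll$ for it has a well-behaved potential with parameter $\Lambda$, the $d$-minimal move covering property, and efficient good move retrieval. Then a
\[
\bigl(17\lambda\delta d\Lambda[2\Lambda(9d+1)+1]+\lambda\delta,\ \lambda[17\delta d\Lambda+1]\bigr)\text{-robust approximation}
\]
can be computed in polynomial time.
\end{thm}

The proof in~\cite{KMN} approximately solves a regret LP by the ellipsoid method and rounds the result. Its separation oracle controls two potentials at once, through nested guesses and alternating forward and backward phases. The analysis of these phases takes a long chain of lemmas and ends with a numerical search for the constants.

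\medskip\noindent
\textbf{Our contributions.}
(1) We replace this construction by one loop, analyzed in three short lemmas that rely on no outside result. Since $\delta,\Lambda\ge1$, both factors below are smaller than those of Theorem~\ref{thm:kmn}.

\begin{thm}\label{thm:main}
Consider a linear selection problem with a $\lambda$-approximation algorithm, and with local moves that have the $d$-minimal move covering property and efficient good move retrieval. Then a $(12\lambda d,16\lambda d)$-robust approximation can be computed in polynomial time.
\end{thm}

We use good move retrieval as the proofs of~\cite{KMN} use it. Its printed definition also admits a narrower reading (Remark~\ref{rem:reading}). So that Theorem~\ref{thm:kmn} is established under either reading, Appendix~\ref{app} gives a second short proof that needs only the iterations of $\Ll$ itself.

(2) We improve the guarantee $(O(k^2H_k^4),O(kH_k^3))$ of~\cite[Theorem 22]{KMN} for Weighted $k$-Set Cover, where $H_k=\sum_{j=1}^k 1/j$.

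\begin{thm}\label{thm:sc}
For every fixed $k$, Weighted $k$-Set Cover has a polynomial-time $(12kH_k,16kH_k)$-robust approximation algorithm.
\end{thm}

\noindent
\textbf{Structure of the paper.}
Section~\ref{sec:def} fixes the notation. Section~\ref{sec:add} reduces robust approximation to additive approximation of one weight function. Section~\ref{sec:gen} states the prerequisites, gives the algorithm and proves Theorem~\ref{thm:main}. Section~\ref{sec:sc} treats Weighted $k$-Set Cover.

\paragraph*{Related Work}
For background on min-max regret, see~\cite{KY,ABV}. Kasperski and Zieliński~\cite{KZ} proved that an optimal solution for the midpoint scenario $(\ell+u)/2$ has regret at most $2\MR$, and they recently gave inapproximability bounds for several min-max regret problems~\cite{KZ26}. Our Lemma~\ref{lem:add} adapts their midpoint argument to a skewed average and an additive error.

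Ganesh, Maggs and Panigrahi~\cite{GMP} showed that an approximate solution for the midpoint can be far from robust. They introduced the LP method and the two-phase local search, and obtained robust approximations for TSP and Steiner Tree. The framework of~\cite{KMN}, which is the closest work to ours, abstracts their Steiner Tree proof. We know of no other proof of Theorem~\ref{thm:kmn}.

Several of our ingredients are borrowed. Lemma~\ref{lem:avg} is the usual averaging over local moves, versions of which appear in~\cite{GMP,KMN}. The running time follows from the standard geometric improvement argument~\cite{AMO}. The rounding step of~\cite{GMP} also calls an approximation algorithm on weights that favor a given (fractional) solution. What is new is to use such a call as an extra move of the local search, which makes the LP and the second potential unnecessary.

\section{Linear selection problems with interval weights}\label{sec:def}

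An instance of a \emph{linear selection problem} $\Pp$ has a ground set $\Omega$ of size $n$. Its \emph{solutions} are the subsets of $\Omega$ whose characteristic vectors satisfy a system $Ax\le b$ that does not involve the weights. Given weights $w\ge0$, the aim is to minimize $w(S)=\sum_{i\in S}w_i$. A $\lambda$-approximation algorithm $\Aa$, where $\lambda\ge1$, returns in polynomial time a solution $\Aa(w)$ of weight at most $\lambda\cdot\opt_w$.

In the robust version we are given rational vectors $0\le\ell\le u$, which we scale to be integral. For two solutions $S$ and $T$, the maximum of $w(S)-w(T)$ over all scenarios is $u(S\sm T)-\ell(T\sm S)$. The regret of $S$ is the maximum of this quantity over $T$, so $\MR$ is an integer. For the analysis, fix a solution $M$ of regret $\MR$. Then
\begin{equation}\label{eq:M}
u(M\sm S)\le \MR+\ell(S\sm M)\qquad\text{for every solution } S.
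\end{equation}

\section{An additive approximation gives a robust approximation}\label{sec:add}

It suffices to compete with $M$ on a single weight function.

\begin{lemma}\label{lem:add}
Let $t\ge1$ and $K\ge0$, and put $c=u+t\ell$ and $\mu=\MR+t\,\ell(M)$. Every solution $S$ with $c(S)\le c(M)+K\mu$ is a $\bigl((K+2)t,\ (K+2)(t+1)\bigr)$-robust approximation.
\end{lemma}

\begin{proof}
Cancel $c(S\cap M)$ in the hypothesis and apply~\eqref{eq:M}:
\[
u(S\sm M)+t\,\ell(S\sm M)\le u(M\sm S)+t\,\ell(M)+K\mu\le \ell(S\sm M)+(K+1)\mu .
\]
As $t\ge1$, this gives $u(S\sm M)\le(K+1)\mu$. In any scenario $w$, both $w(M)$ and $\mu$ are at most $\MR+t\,w(M)$. Hence
\[
w(S)\le w(M)+u(S\sm M)\le (K+2)\bigl(\MR+t\,w(M)\bigr),
\]
and the claim follows from $w(M)\le\opt_w+\MR$.
\end{proof}

\section{From local search to an additive approximation}\label{sec:gen}

A local search algorithm $\Ll$ assigns to each solution $S$ a set $\Pi_S$ of solutions, called the \emph{moves} from $S$. It derives a potential $\Phi$ from the weights, and an iteration of $\Ll$ finds a move of least potential.

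\subsection{Prerequisites}\label{sec:pre}

The three properties come from~\cite[Properties 6, 9 and 12]{KMN}. The first is used only in the appendix.

\begin{ppt}[Well-behaved potential]\label{p:pot}
There are constants $\Lambda_1,\Lambda_2>0$ such that the potential derived from any weights $w$ has the form $\Phi(S)=\sum_{i\in S}\phi_i$ with $\Lambda_1w\le\phi\le\Lambda_2w$. Its parameter is $\Lambda=\Lambda_2/\Lambda_1$.
\end{ppt}

\begin{ppt}[$d$-minimal move covering]\label{p:mmc}
For all solutions $S$ and $T$, the moves $S'\in\Pi_S$ with $S'\sm S\subseteq T$ can be given masses $y(S')\ge0$ such that:
\begin{enumerate}
\item for each $i\in S\sm T$, the moves that remove $i$ have total mass at least $1$;
\item for each $i\in T\sm S$, the moves that add $i$ have total mass at most $d$;
\item the total mass is at most $n$.
\end{enumerate}
\end{ppt}

Here $d$ is a positive integer. Item 3 implies item 2 with $d=n$, so we may assume $d\le n$. In~\cite{KMN} these moves must also satisfy $S'\sm S\ne\varnothing$, a restriction that we do not need.

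Good move retrieval in~\cite{KMN} finds a move that approximately respects given bounds $W,W'$ on the changes in two potentials $\Phi,\Phi'$. We need only the following version for one potential.

\begin{ppt}[Efficient good move retrieval]\label{p:move}
Given integer weights $c\ge0$ and a solution $S$, one can find in polynomial time a solution $\Move(c,S)$ whose gain $g=c(S)-c(\Move(c,S))$ is nonnegative and satisfies
\[
c(S\sm S')-2c(S'\sm S)\le 2g\qquad\text{for all } S'\in\Pi_S .
\]
\end{ppt}

\begin{rem}\label{rem:reading}
In~\cite[Appendix A]{KMN}, retrieval is run on polynomially many guesses of $W,W'$ in order to match an unknown move $S'$ by a move $S''$ with
\[
\Phi(S'')-\Phi(S)\le(1+\varepsilon)\Phi(S'\sm S)-\Phi(S\sm S'),
\]
and likewise for $\Phi'$. Taking $\Phi=\Phi'=c$ and $\varepsilon\le1$, and keeping the cheapest among $S$ and the moves found, gives Property~\ref{p:move}. So does any routine that achieves half of the best possible gain.

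Like~\cite{KMN}, we thus apply retrieval to improving moves, and to an additive potential that need not be one of those of $\Ll$ (there, a rounded one). The printed definition, however, has $W,W'>0$ and does not say which potentials are admitted. This makes no difference if $\Pi_S$ can be enumerated in polynomial time. Nor does it if $\phi_i=h_iw_i$ for fixed $h_i>0$, since an iteration of $\Ll$ on the weights $c_i/h_i$ then gives Property~\ref{p:move}. Appendix~\ref{app} covers all cases.
\end{rem}

\begin{lemma}\label{lem:avg}
Let $S,T$ be solutions and let $g$ be the gain of $\Move(c,S)$. Then
\[
c(S\sm T)\le 2d\,c(T\sm S)+2ng .
\]
\end{lemma}

\begin{proof}
With the masses of Property~\ref{p:mmc},
\[
c(S\sm T)-2d\,c(T\sm S)\le\sum_{S'}y(S')\bigl[c(S\sm S')-2c(S'\sm S)\bigr]\le 2ng .
\]
The first inequality uses items 1 and 2, and the second uses item 3 and Property~\ref{p:move}.
\end{proof}

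\subsection{The algorithm}

Let $t=\lceil2\lambda\rceil$, and define $c=u+t\ell$ and $\mu=\MR+t\,\ell(M)$ as in Lemma~\ref{lem:add}. For a solution $S$, let $c^S$ be obtained from $c$ by waiving the term $u_i$ for every $i\in S$, so that
\[
c^S(T)=u(T\sm S)+t\,\ell(T).
\]

\begin{algorithm}[H]
\DontPrintSemicolon
$S\gets\Aa(c)$\;
\For{$j=1$ \KwTo $N=\lceil 4n\ln(1+c(\Omega))\rceil$}{
$S\gets$ the cheapest under $c$ of $S$, $\Move(c,S)$ and $\Aa(c^S)$\;
}
\Return{$S$}
\caption{The robust approximation algorithm.}\label{alg}
\end{algorithm}

\medskip
The two candidates complement each other. If $\ell(S)$ is small, then so is $c(M\sm S)$ by~\eqref{eq:M}, and Lemma~\ref{lem:avg} shows that a local move makes progress unless $c(S)$ is already close to $c(M)$. If $\ell(S)$ is large, then $\Aa(c^S)$ makes progress.

\subsection{Analysis}

\begin{lemma}\label{lem:prog}
If an iteration of Algorithm~\ref{alg} starts from $S$ and lowers the $c$-weight by $g$, then
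\[
c(S)-c(M)\le(4d-2)\mu+4ng .
\]
\end{lemma}

\begin{proof}
Let $D=c^S(M)=u(M\sm S)+t\,\ell(M)$. By~\eqref{eq:M},
\begin{equation}\label{eq:D}
c(M\sm S)\le D\le\mu+\ell(S).
\end{equation}
The candidate $R=\Aa(c^S)$ has $c^S(R)\le\lambda D\le tD/2$, and therefore
\[
u(S)+t\,\ell(S)-g=c(S)-g\le c(R)\le u(S)+c^S(R)\le u(S)+tD/2 .
\]
Since $t\ge2$ and $g\ge0$, we get $\ell(S)\le(D+g)/2$. Substituting this in~\eqref{eq:D} gives $c(M\sm S)\le D\le2\mu+g$.

The candidate $\Move(c,S)$ gains at most $g$. Lemma~\ref{lem:avg} with $T=M$ now yields
\[
c(S)-c(M)=c(S\sm M)-c(M\sm S)\le(2d-1)(2\mu+g)+2ng\le(4d-2)\mu+4ng,
\]
where the last step uses $d\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg} runs in polynomial time, because $N$ is polynomial in the input length. Consider the integer $E=c(S)-c(M)-(4d-2)\mu$, which is initially at most $c(\Omega)$. By Lemma~\ref{lem:prog}, each iteration replaces $E$ by $E-g\le(1-\frac1{4n})E$. At the end, $E\le(1-\frac1{4n})^Nc(\Omega)<1$, and so $E\le0$.

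By Lemma~\ref{lem:add} with $K=4d-2$, the output is a $(4dt,4d(t+1))$-robust approximation. Finally, $t\le2\lambda+1$ gives $t\le3\lambda$ and $t+1\le4\lambda$.
\end{proof}

\section{Application to Weighted $k$-Set Cover}\label{sec:sc}

Here $\Omega$ is a family of sets of size at most $k$, and a solution is a subfamily that covers $\bigcup\Omega$. The application in~\cite{KMN} adapts the non-oblivious local search of Gupta, Lee and Li~\cite{GLL}. Plain exchanges are enough for us.

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Let $\Pi_S$ consist of the covers obtained from $S$ by removing one set and adding at most $k$ sets. For fixed $k$ these can be enumerated in polynomial time, so Property~\ref{p:move} holds.

For Property~\ref{p:mmc}, fix covers $S$ and $T$. Call a point \emph{private} to $s\in S$ if $s$ is the only member of $S$ that contains it. For each $s\in S\sm T$, give mass $1$ to a move that removes $s$ and adds, for each point private to $s$, one member of $T$ containing that point. All other moves get mass $0$. Items 1 and 3 are immediate. A member of $T\sm S$ has at most $k$ points, each private to at most one set, so at most $k$ of the chosen moves add it. Thus item 2 holds with $d=k$.

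The greedy algorithm is an $H_k$-approximation~\cite{Chv}, so Theorem~\ref{thm:main} applies with $\lambda=H_k$.
\end{proof}

\section{Conclusion}

A robust approximation can be found by descent on the single weight function $u+t\ell$, once a discounted call to an approximation algorithm is allowed as a move. When $\ell=0$, inequality~\eqref{eq:D} already gives $D\le\MR$, and that call is not needed. It would be interesting to know whether the factor $\lambda$ can be removed from Theorem~\ref{thm:main} in general. We also leave open the question of~\cite{KMN} whether every approximable linear selection problem has a robust approximation.

\appendix
\section{Proof of Theorem~\ref{thm:kmn} from the iterations of $\Ll$ alone}\label{app}

Here we assume Properties~\ref{p:pot} and~\ref{p:mmc}, but no retrieval property. We use only that $\Ll$ computes its potential $\phi$, a rational vector, and performs an iteration in polynomial time. Let $\Move(\phi,S)$ be the cheaper under $\phi$ of $S$ and the move that $\Ll$ selects. It satisfies the inequality of Property~\ref{p:move} with $c=\phi$, so Lemma~\ref{lem:avg} holds for $\phi$.

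As in~\cite{KMN}, the system $Ax\le b$ is assumed to have a polynomial-time separation oracle. The \emph{regret LP} minimizes $r\ge0$ subject to $x\in[0,1]^n$, $Ax\le b$, and $w^Tx\le\opt_w+r$ for all scenarios $w$. An \emph{$(\alpha,\beta)$-approximate separation oracle} takes $(x,r)$ and, in polynomial time, either returns a valid inequality for this LP that $(x,r)$ violates, or accepts. It may accept only if $x\in[0,1]^n$, $Ax\le b$, and $w^Tx\le\alpha\,\opt_w+\beta r$ for all scenarios $w$. We use the same rounding theorem as~\cite{KMN}.

\begin{thm}[{\cite[Theorem 2.1]{GMP}}, with the ellipsoid method]\label{thm:gmp}
A $\lambda$-approximation algorithm, an integrality gap of at most $\delta$ and an $(\alpha,\beta)$-approximate separation oracle together give a polynomial-time $(\lambda\delta\alpha,\lambda\delta\beta+\lambda)$-robust approximation algorithm.
\end{thm}

One run of $\Ll$, again on a skewed sum of two weight functions, provides the oracle. Put $\gamma=4d\Lambda$.

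\begin{lemma}\label{lem:list}
Given weights $c\ge0$, one can compute in polynomial time a list of solutions such that, for every solution $T$, some listed $S$ has $c(S\sm T)\le\gamma\,c(T\sm S)$.
\end{lemma}

\begin{proof}
Let $\phi$ be the potential derived from $c$, scaled to be integral, and let $N=\lceil4n\ln(1+\phi(\Omega))\rceil$. List $S_0=\Aa(c)$ and $S_{j+1}=\Move(\phi,S_j)$ for $0\le j<N$. By Property~\ref{p:pot}, it suffices to show that $\phi(S_j\sm T)\le4d\,\phi(T\sm S_j)$ for some $j$. Otherwise every $E_j=\phi(S_j)-\phi(T)$ is a positive integer, and Lemma~\ref{lem:avg} gives $E_j\le\phi(S_j\sm T)\le4n(E_j-E_{j+1})$ for $j<N$. Then $E_N\le(1-\frac1{4n})^N\phi(\Omega)<1$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:aso}
There is a $(\gamma^2,\gamma)$-approximate separation oracle.
\end{lemma}

\begin{proof}
First check $r\ge0$, $x\in[0,1]^n$ and $Ax\le b$. Put $p_i=u_ix_i$ and $q_i=\ell_i(1-x_i)$, and apply Lemma~\ref{lem:list} to $c=p+\gamma q$. For each listed $S$, test whether
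\[
p(\Omega\sm S)-q(S)\le r .
\]
This is the valid inequality $w^Tx\le w(S)+r$ for the scenario equal to $\ell$ on $S$ and to $u$ elsewhere. Return it if it fails, and accept if all tests pass.

Suppose that the oracle accepts. Let $w$ be any scenario, let $T$ be optimal for $w$, and take a listed $S$ with $c(S\sm T)\le\gamma\,c(T\sm S)$. Add $z=p(\Omega\sm(S\cup T))+\gamma q(S\cap T)\ge0$ to the left side and $\gamma z$ to the right side:
\[
p(\Omega\sm T)+\gamma q(S)\le\gamma\,p(\Omega\sm S)+\gamma^2q(T).
\]
Since $S$ passed its test, $p(\Omega\sm T)\le\gamma r+\gamma^2q(T)$. As $q(T)\le w(T)=\opt_w$, we conclude that
\[
w^Tx\le w(T)+p(\Omega\sm T)-q(T)\le w(T)+(\gamma^2-1)q(T)+\gamma r\le\gamma^2\opt_w+\gamma r.\qedhere
\]
\end{proof}

Lemma~\ref{lem:aso} and Theorem~\ref{thm:gmp} give a $\bigl(16\lambda\delta d^2\Lambda^2,\ \lambda[4\delta d\Lambda+1]\bigr)$-robust approximation. Both factors are smaller than those stated in Theorem~\ref{thm:kmn}, which proves it.

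\end{document}
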